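\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{A counting proof of the $L^2$-consistency of nearest neighbour entropy estimators on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leonenko, Makogin and Cadirci proved that the $k$th nearest neighbour estimator of the Shannon entropy is $L^2$-consistent for every fixed $k$ and every bounded density with compact support on a $C^1$ submanifold of $\R^d$. We give a short elementary proof of this theorem. The estimator is written as an integral, over all scales, of the proportion of isolated sample points. One pigeonhole bound controls both the fluctuations of this proportion and its decay at large scales, and dominated convergence finishes the proof. No point processes, maximal functions or cone coverings are needed. The same argument gives $L^q$-consistency, $q\geq1$, for unbounded densities under logarithmic moment conditions.
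\end{abstract}

\section{Introduction}

Observations on spheres and other manifolds are common in geology, biology and the study of fibre materials \citep{MJ}. One way to test a model for such data is to compare the entropy of the fitted distribution with a non-parametric estimate of entropy. \citet{LMC} built tests of this kind for generalized von Mises--Fisher distributions.

Throughout, $\M$ is an $m$-dimensional $C^1$ submanifold of $\R^d$, where $1\leq m\leq d$. We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for the closed ball with centre $x$ and radius $r$, $V_m$ for the volume of the unit ball in $\R^m$, and $\psi=\Gamma'/\Gamma$.

The estimator $\widehat H_{N,k}$ used in these tests is due to \citet{KL} for $k=1$ and to \citet{Singh03} and \citet{Goria} for general $k$. On manifolds, its $L^2$-consistency for bounded densities with compact support was proved by \citet[Theorem 2.4]{PY} for $k=1$ and by \citet[Theorem 4.6]{LMC} for every fixed $k$. Both proofs rest on a general law of large numbers \citep[Theorem 3.1]{PY}, in which the rescaled sample is approximated by Poisson processes on tangent spaces. To check its moment condition, \citet{LMC} use a bound for negative moments of neighbour distances and a growth bound for Euclidean functionals from \citet{Yukich}.

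Direct proofs are available for $\M=\R^d$ and $k=1$. \citet{BuD} verify uniform integrability under conditions on analogues of the Hardy--Littlewood maximal function. \citet[Chapter 7]{BiD} and \citet{DG} split the estimator into a distribution-free term and a term containing local averages of the density. In \citet{DG}, the first is handled by an inequality of Efron--Stein type and a covering by cones, and the second by maximal inequalities. Rates of convergence under smoothness assumptions can be found in \citet{SP}, \citet{DF} and \citet{BSY}.

Here we prove the theorem of \citet{LMC}, with the same assumptions, from textbook facts; see Theorem \ref{thm:main}. The idea is to fix a radius $r$, to count the sample points having fewer than $k$ neighbours within distance $r$, and to integrate over $r$ only at the end. A set of diameter $r$ holds at most $k$ such points. Applied to the support, this observation bounds the count. Applied to a ball of radius $r$, it bounds the effect of moving one observation, and hence the variance. Only averages of indicators have to be estimated, and the joint law of two neighbour distances never appears.

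The separate ingredients are known. Empirical distributions of neighbour distances were studied by \citet{BB}, and the law of large numbers at one scale (Step 1 below) is known in $\R^d$; see \citet[Chapter 4]{Pen}. The limit law of a single rescaled distance is the usual starting point for this estimator, and its moments are treated through tail integrals in \citet{DF} and \citet{BuD}. Counting large neighbour distances by a covering is a standard device, used for instance by \citet{KP}. The variance bound is a weak form of the inequality of \citet{ES}, which was applied to neighbour statistics by \citet{Evans}. Our contribution is the way these are combined.

Section \ref{sec:prel} collects the standard facts that we use. The counting lemma is in Section \ref{sec:count}, and the theorem is proved in Section \ref{sec:est}. Section \ref{sec:ext}, which is not needed for that proof, treats unbounded densities and supports.

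\section{Preliminaries}
\label{sec:prel}

We first fix the setting. The manifold $\M$ carries the topology induced from $\R^d$. Each of its points lies in the image of a chart, that is, of an injective open $C^1$ map $g:U\to\M$, where $U\subset\R^m$ is open and $g'$ has rank $m$ everywhere. The volume measure $\nu$ is given in each chart by
$$\nu(g(D))=\int_D J(u)\,du,\qquad J=\sqrt{\det\left((g')^\T g'\right)},\qquad D\subset U\text{ Borel}.$$
Let $X,X_1,X_2,\ldots$ be independent with density $f$ with respect to $\nu$, and put
$$p_r(x)=\pr(X\in B_r(x)).$$
The density has compact support if $\pr(X\in K)=1$ for some compact $K\subset\M$. The letter $C$ denotes finite constants, which may depend on $\M,K,f,k$ but not on the sample size or the radius.

We use three classical facts.
\begin{itemize}
\item \emph{Lebesgue's differentiation theorem.} If $h$ is integrable on an open set $U\subset\R^m$, then almost every $u\in U$ is a Lebesgue point: $\int_{\|v-u\|\leq r}|h(v)-h(u)|\,dv=o(r^m)$ as $r\to0$.
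\item \emph{Poisson's limit theorem.} If $n\theta_n\to\lambda<\infty$, then the binomial law with parameters $n,\theta_n$ converges to the Poisson law with mean $\lambda$.
\item \emph{The gamma law.} If $k\geq1$ is an integer and $G$ has density $t^{k-1}e^{-t}/\Gamma(k)$, $t>0$, then
\begin{equation}
\label{eq:gamma}
\pr(G>\lambda)=\sum_{j=0}^{k-1}e^{-\lambda}\frac{\lambda^j}{j!}\quad(\lambda\geq0),\qquad \E\log G=\psi(k).
\end{equation}
\end{itemize}
The next two lemmas are also standard. We prove them to keep the argument complete.

\begin{lemma}
\label{lem:geom}
Let $K\subset\M$ be compact and let $f$ be any density on $\M$.
\begin{enumerate}
\item[(a)] $\nu(K\cap B_r(y))\leq Cr^m$ for all $y\in\R^d$ and $r>0$.
\item[(b)] For $0<r\leq\diam K$, the set $K$ is covered by at most $Cr^{-m}$ sets of diameter at most $r$.
\item[(c)] $p_r(x)/(V_mr^m)\to f(x)$ as $r\to0$, for $\nu$-almost every $x$.
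\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=g(u)$, $A=g'(u)$ and $0<\varepsilon<1$. Since $A$ is injective and $g'$ is continuous, the mean value inequality for $g-A$ gives a closed cube $Q\subset U$ centred at $u$ such that
\begin{equation}
\label{eq:chart}
(1-\varepsilon)\|A(v-w)\|\leq\|g(v)-g(w)\|\leq(1+\varepsilon)\|A(v-w)\|,\qquad v,w\in Q.
\end{equation}
The set $g(Q)$ is a neighbourhood of $x$ in $\M$, so finitely many such sets, with $\varepsilon=1/2$, cover $K$. On each of these cubes $g$ is bi-Lipschitz and $J$ is bounded. Thus $Q\cap g^{-1}(B_r(y))$ has diameter at most $Cr$, which gives (a). Cutting each $Q$ into $\lceil C/r\rceil^m$ equal cubes gives (b).

Countably many charts cover $\M$, so in (c) we may assume that $u$ is a Lebesgue point of $h=(f\circ g)J$. The ellipsoid $E_r=\{v:\|A(v-u)\|\leq r\}$ has diameter $O(r)$ and volume $V_mr^m/J(u)$, whence $\int_{E_r}h=(f(x)+o(1))V_mr^m$. For small $r$ we have $\M\cap B_r(x)\subset g(Q)$, and \eqref{eq:chart} places $p_r(x)$ between the integrals of $h$ over $E_{r/(1+\varepsilon)}$ and $E_{r/(1-\varepsilon)}$. Let $r\to0$ and then $\varepsilon\to0$.
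\end{proof}

\begin{lemma}
\label{lem:var}
If a measurable function $S$ of $N$ arguments changes by at most $c$ whenever one argument is changed, then $\Var S(X_1,\ldots,X_N)\leq Nc^2$.
\end{lemma}

\begin{proof}
The $N$ differences $\E(S\mid X_1,\ldots,X_i)-\E(S\mid X_1,\ldots,X_{i-1})$ are orthogonal and add up to $S-\E S$. By independence, each is at most $c$ in absolute value.
\end{proof}

\section{Entropy}

From now on $k\geq1$ is fixed and $N>k$. We begin with the counting lemma and then apply it to the estimator.

\subsection{Isolated points}
\label{sec:count}

\begin{definition}
Let $x_1,\ldots,x_N\in\R^d$ and $r>0$. The point $x_i$ is $r$-isolated if $\|x_j-x_i\|\leq r$ for fewer than $k$ indices $j\neq i$. The number of such $i$ is denoted by $S_r=S_r(x_1,\ldots,x_N)$.
\end{definition}

\begin{lemma}
\label{lem:count}
\leavevmode
\begin{enumerate}
\item[(a)] A set of diameter at most $r$ contains at most $k$ of the $r$-isolated points, counted with multiplicity.
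\item[(b)] Moving one of the points changes $S_r$ by at most $c=1+k(2d)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the set contains $k+1$ of the points, then none of them is $r$-isolated.

(b) Move $x_j$ to $y$. Any other point that ceases to be $r$-isolated lies in $B_r(y)$. This ball is covered by $(2d)^d$ cubes of side $r/d$, which have diameter at most $r$. By (a), $S_r$ decreases by at most $c$. Reversing the move bounds the increase.
\end{proof}

\subsection{Entropy estimation}
\label{sec:est}

The Shannon entropy of $X$ is $H(X)=-\E\log f(X)$. Since $\nu$ has no atoms, the points of $\X_N=\{X_1,\ldots,X_N\}$ are almost surely distinct. Let $\rho_k(X_i,\X_N)$ be the $k$th smallest of the distances $\|X_j-X_i\|$, $j\neq i$.

\begin{definition}
The $k$th nearest neighbour estimator of $H(X)$ is
$$\widehat H_{N,k}=\frac1N\sum_{i=1}^NY_{N,i}-\psi(k),\qquad\text{where}\quad Y_{N,i}=\log\left((N-1)V_m\,\rho_k^m(X_i,\X_N)\right).$$
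\end{definition}

\begin{theorem}[\citealp{LMC}]
\label{thm:main}
Let $f$ be a bounded density on $\M$ with compact support, and let $k\geq1$ be fixed. Then $H(X)$ is finite and
$$\lim_{N\to\infty}\E\left(\widehat H_{N,k}-H(X)\right)^2=0.$$
\end{theorem}

\begin{proof}
Take $G$ as in \eqref{eq:gamma}, independent of $X$, and put $Y=\log(G/f(X))$. For $s\in\R$ define $r=r_N(s)$ by $(N-1)V_mr^m=e^s$. Then $Y_{N,i}>s$ exactly when $X_i$ is $r$-isolated. Set
$$F_N(s)=\frac1N\sum_{i=1}^N\ind\{Y_{N,i}>s\}=\frac{S_r}{N},\qquad F(s)=\pr(Y>s),\qquad\Delta_N(s)=|F_N(s)-F(s)|.$$

\emph{Step 1: a fixed scale.} Given $X_1=x$, the number of other sample points in $B_r(x)$ is binomial with parameters $N-1$ and $p_r(x)$. By Lemma \ref{lem:geom}(c), its mean tends to $e^sf(x)$ for almost every $x$. Poisson's limit theorem, \eqref{eq:gamma} and bounded convergence give
\begin{equation}
\label{eq:mean}
\E F_N(s)=\pr(X_1\text{ is $r$-isolated})\longrightarrow\pr(G>e^sf(X))=F(s).
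\end{equation}
Also $\Var F_N(s)\leq c^2/N$ by Lemmas \ref{lem:count}(b) and \ref{lem:var}. Hence $\E\Delta_N(s)\to0$ for every $s$.

\emph{Step 2: the tails.} Let $K$ be the support of $f$. Lemmas \ref{lem:geom}(b) and \ref{lem:count}(a) give $S_r\leq Cr^{-m}$ if $r\leq\diam K$, and $S_r=0$ for larger $r$ because $N>k$. On the other hand, a point that is not $r$-isolated has another sample point within distance $r$, and $p_r(x)\leq Cr^m$ by Lemma \ref{lem:geom}(a) because $f$ is bounded. Therefore
\begin{equation}
\label{eq:tails}
\E F_N(s)\leq\frac{C}{Nr^m}\leq Ce^{-s},\qquad 1-\E F_N(s)\leq(N-1)\,\E p_r(X)\leq Ce^{s}.
\end{equation}
By \eqref{eq:mean}, the same bounds hold for $F(s)$ and $1-F(s)$. Using the first bound for $s\geq0$ and the second for $s<0$, we get $\E\Delta_N(s)\leq Ce^{-|s|}$. We also see that $Y$ is integrable, so $H(X)$ is finite and $\E Y=\psi(k)+H(X)$.

\emph{Step 3: integration.} Apply the identity $y=\int_\R(\ind\{y>s\}-\ind\{s<0\})\,ds$ to each $Y_{N,i}$ and to $Y$. This gives
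\begin{equation}
\label{eq:repr}
\widehat H_{N,k}-H(X)=\frac1N\sum_{i=1}^NY_{N,i}-\E Y=\int_\R(F_N(s)-F(s))\,ds.
\end{equation}
Since $0\leq\Delta_N\leq1$,
$$\E\left(\widehat H_{N,k}-H(X)\right)^2\leq2\,\E\iint_{|t|\leq|s|}\Delta_N(s)\Delta_N(t)\,dt\,ds\leq4\int_\R|s|\,\E\Delta_N(s)\,ds.$$
The last integrand tends to zero by Step 1 and is at most $C|s|e^{-|s|}$ by Step 2. Dominated convergence completes the proof.
\end{proof}

In particular, the theorem applies with $m=d-1$ to every bounded density on the unit sphere $\Sp^{d-1}$. This covers the three generalized von Mises--Fisher families of \citet{LMC}, and it is the consistency statement on which their goodness of fit tests rely.

\begin{remark}
The Euclidean decomposition in \citet{BiD} and \citet{DG} uses the fact that $p_{\|X-x\|}(x)$ is uniformly distributed. On a manifold this can fail, since $\|X-x\|$ can have atoms. An example is the union of two unit circles in orthogonal planes of $\R^4$ \citep[Section 2.2]{PY}. Ties between distances play no role in the proof above.
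\end{remark}

\section{Unbounded densities and supports}
\label{sec:ext}

The assumptions on $f$ entered only through \eqref{eq:tails}. They can be weakened by a truncation in each of these two bounds. Write $\log^+t=\max\{\log t,0\}$.

\begin{theorem}
\label{thm:ext}
Let $q\geq1$ and $\E(\log^+f(X))^q<\infty$. Assume that either
\begin{enumerate}
\item[(i)] $f$ has compact support in $\M$, or
\item[(ii)] $\M=\R^d$ and $\E(\log^+\|X\|)^q<\infty$.
\end{enumerate}
Then $H(X)$ is finite and $\E|\widehat H_{N,k}-H(X)|^q\to0$ as $N\to\infty$, for every fixed $k\geq1$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. Step 1 holds for every density. Let $s>0$.

For the lower tail take $r=r_N(-s)$ and $L=e^{s/2}$. Then
\begin{align*}
1-\E F_N(-s)&\leq\pr(f(X_1)>L)+(N-1)\,\pr\left(f(X_1)\leq L,\ X_1\in B_r(X_2)\right)\\
&\leq\pr(2\log^+f(X)>s)+Ce^{-s/2}.
\end{align*}
Indeed, given $X_2$, the second event in the first line has probability at most $CLr^m$. This follows from Lemma \ref{lem:geom}(a) in case (i) and from the volume of a ball in case (ii).

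For the upper tail in case (i), the first bound in \eqref{eq:tails} still holds. In case (ii) take $r=r_N(s)$ and $R=e^{s/(2d)}$, and let $Z$ be the number of sample points outside $B_R(0)$. If $r\leq2R$, this ball is covered by at most $C(R/r)^d$ cubes of diameter at most $r$, so $S_r\leq Z+C(R/r)^d$ by Lemma \ref{lem:count}(a). If $r>2R$, then $S_r\leq Z+k$, and $S_r=0$ when $Z=0$; hence $S_r\leq(k+1)Z$. In both cases
$$\E F_N(s)\leq(k+1)\,\pr(2d\log^+\|X\|>s)+Ce^{-s/2}.$$

By the moment assumptions, $\E F_N(s)$ and $1-\E F_N(-s)$ are therefore bounded by a function $b(s)$ that does not depend on $N$ and satisfies $\int_0^\infty s^{q-1}b(s)\,ds<\infty$. As in Step 2, it follows that $\E|Y|^q<\infty$ and $\E\Delta_N(\pm s)\leq2b(s)$. Thus $H(X)$ is finite and \eqref{eq:repr} holds. The function $a(t)=\int_{-t}^t\Delta_N(s)\,ds$ is Lipschitz and satisfies $a(t)\leq2t$, so
$$|\widehat H_{N,k}-H(X)|^q\leq a(\infty)^q=q\int_0^\infty a(t)^{q-1}a'(t)\,dt\leq q\int_\R(2|s|)^{q-1}\Delta_N(s)\,ds.$$
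Take expectations and apply dominated convergence.
\end{proof}

\begin{remark}
For $q=k=1$, case (ii) recovers the sufficiency part of \citet[Theorem 2]{DG} without maximal inequalities. For $q=2$ it contains \citet[Theorem 3]{CELM}, where $f$ is bounded and $\E\|X\|^\alpha<\infty$ for some $\alpha>0$.
\end{remark}

\end{document}
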